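# Minimax Error Rates for Feature MDPs using Nonnegative Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the feature MDP of Comanici and Precup can be when its features are chosen optimally. This model averages a finite MDP over $k$ nonnegative features that sum to one, weighting all states equally. Consider MDPs with $n$ states, $A$ actions, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$, where $A\le k\le n/64$. We prove that the worst-case max-norm value error of the best features, divided by $H$, is

$$\Theta\left(\min\left\{1,\ \frac{AH}{k},\ \frac{A^2H\ln(n/k)}{k^2}\right\}\right),$$

with absolute constants. The lower bound holds for all such feature maps at once. The upper bound is an existence result whose features depend on the optimal value function. For one action and doubly stochastic transitions, the corresponding root-mean-square rate, over all state space sizes, is $\Theta(\min\{1,H/k^2\})$. We also show that the bisimulation bound for this model cannot detect the quadratic rates on our one-action examples for the max norm.

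## Introduction

A large Markov Decision Process (MDP) is often solved by compressing it into a small one and lifting the solution back. Comanici and Precup (2011) analyze a compression in which each state belongs fractionally to several features, and the features become the states of the small MDP. They bound its value error using a bisimulation metric, and use the bound to motivate a method for discovering features. We ask how much any method of feature discovery could achieve in this model.

One line of earlier work concerns partitions of the state space. The error is at most the horizon times the variation of the value within a cell (Tsitsiklis and Van Roy 1996), and this variation is controlled by bisimulation distances (Ferns, Panangaden, and Precup 2004; Tao, Xu, and You 2025). Grouping states by optimal action and rounded value, as in Hutter (2014), gives relative error $O(AH/k)$. The horizon factor is known to occur for prescribed partitions (Tsitsiklis and Van Roy 1996; Van Roy 2006). Those examples leave open whether better features would avoid it.

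A second line concerns overlapping features, beginning with the soft aggregation of Singh, Jaakkola, and Jordan (1994). The bound of Comanici and Precup applies here, as does the recent bound of Li and Bertsekas (2025), who ask whether knowledge of the value function can be used to do better. Both bounds are linear in the spread of a feature. Neither shows that overlap reduces the number of features needed.

We settle the question for the model of Comanici and Precup, up to absolute constants, whenever $A\le k\le n/64$. Overlap can make the error quadratic in $1/k$. No choice of nonnegative features improves that exponent in the worst case, or removes the horizon factor. The quadratic rate also carries an unavoidable logarithm of the number of states. We know of no earlier lower bound for this model that captures these factors and holds for every feature map.

The next section fixes notation. We then construct features with small bias and prove the matching lower bound. The remaining sections treat mean-square error and compare the results with the bisimulation bound.

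## Background

An MDP has $n$ states, $A$ actions, transition matrices $P^a$, reward vectors $R^a\in[0,1]^n$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We normalize the optimal value function as $v=(1-\gamma)V^*\in[0,1]^n$, so that

$$v=\max_a T^av,\qquad\text{where}\quad T^ah=(1-\gamma)R^a+\gamma P^ah .$$

A *feature map* is a nonnegative matrix $\Phi$ with $n$ rows, no zero column, and $\Phi\mathbf 1=\mathbf 1$. Its columns are the features. A *partition* is a feature map with entries in $\{0,1\}$. Let $D$ be the diagonal matrix of column sums of $\Phi$. The *feature MDP* (Comanici and Precup 2011, Equation 4) is given by

$$P^a_\Phi=D^{-1}\Phi^TP^a\Phi,\qquad R^a_\Phi=D^{-1}\Phi^TR^a .$$

Nonnegativity is implicit in that paper, and it ensures that this is an MDP. Write $\theta=(1-\gamma)V^*_\Phi$ for its normalized optimal value, and $u=\Phi\theta$ for the lifted estimate. Then

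$$\theta=\max_a D^{-1}\Phi^TT^au. \tag{1}$$

We study the relative error $\operatorname{err}(\Phi)=\|u-v\|_\infty$, which is at most 1.

The matrix $K_\Phi=\Phi D^{-1}\Phi^T$ is symmetric, stochastic and positive semidefinite. We call $K_\Phi v-v$ the *bias* of $\Phi$. Finally, set

$$q=\frac kA,\qquad \xi=\ln\frac nk,\qquad \rho=\min\left\{1,\frac Hq,\frac{H\xi}{q^2}\right\}.$$

### Bisimulation metrics

For a pseudometric $M$, let $T_K(M)$ be the Kantorovich distance, that is, the least expected value of $M$ over couplings of two distributions. The bisimulation metric $M^*$ is the limit of the iterates, started from zero, of the monotone map

$$F(M)(s,s')=\max_a\left[(1-\gamma)|R^a_s-R^a_{s'}|+\gamma T_K(M)(P^a_s,P^a_{s'})\right].$$

It is a pseudometric, and $|v(s)-v(s')|\le M^*(s,s')$ (Ferns, Panangaden, and Precup 2004). In our normalization, the theorem of Comanici and Precup states that

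$$\operatorname{err}(\Phi)\le B(\Phi):=H\,\|\operatorname{diag}(M^*K_\Phi)\|_\infty. \tag{2}$$

## Features with second-order bias

Ideally, each feature would carry the average value of its states, and each state would have the average value of its features. These conditions are called stationarity and dual stationarity in quantization theory. The second is obtained by splitting each point between two adjacent knots (Pagès and Wilbertz 2012).

We use the same splitting. To obtain the first condition as well, we move the values slightly inward and then solve for the knots one at a time.

**Lemma 1:** Let $0\le v_1\le\dots\le v_N\le1$. Let $\delta_1\ge\dots\ge\delta_N>0$ be such that $\Gamma(i)=i\delta_i$ is nondecreasing, and let $p\ge1$ be an integer. There is a feature map on $\{1,\dots,N\}$ satisfying

$$|(K_\Phi v-v)_i|\le\max\{\delta_i,\delta_{N+1-i}\}\quad\text{for all } i,$$

whose number of features is at most

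$$2p+2\log_2\left(1+\frac Np\right)+\sqrt\sigma,\qquad\text{where}\quad \sigma=\sum_{p\le i\le N}\frac1{\Gamma(i)}.$$

If $p\le N$, $v_1=v_p$ and $v_{N+1-p}=v_N$, the term $2p$ can be replaced by $2$.

**Proof:** *Step 1: moving the values inward.* Define

$$y_i^+=\min_{j\ge i}(v_j+\delta_j),\qquad y_i^-=\max_{j\le i}(v_j-\delta_{N+1-j}).$$

Both sequences are nondecreasing and constant on ties of $v$. They satisfy

$$v_i-\delta_{N+1-i}\le y_i^-\le v_i\le y_i^+\le v_i+\delta_i.$$

Let $y_i$ be the point of $[y_i^-,y_i^+]$ nearest to a real number $c$. By continuity, we can choose $c$ so that $\sum_i y_i=\sum_i v_i$. The sequence $y$ is also nondecreasing and constant on ties of $v$. We will arrange that $K_\Phi v=y$, which gives the bias bound.

Put $\Gamma(0)=0$ and

$$C(t)=\#\{i:y_i\le t\},\qquad G(t)=\sum_{i:\,y_i\le t}(y_i-v_i).$$

Suppose $y_i\le t<c$. Then $y_i=y_i^+=v_j+\delta_j$ for some $j\ge i$. Since $y_j\le v_j+\delta_j\le t$, we have $j\le C(t)$, and hence $y_i-v_i\ge\delta_{C(t)}$. Thus $G(t)\ge\Gamma(C(t))$ for $t<c$.

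For $t\ge c$, write $G(t)=\sum_{y_i>t}(v_i-y_i)$. The symmetric argument gives $G(t)\ge\Gamma(N-C(t))$. In both cases,

$$G(t)\ge\Gamma\big(\min\{C(t),N-C(t)\}\big). \tag{3}$$

In particular, $G>0$ on $[y_1,y_N)$. Also $G=0$ on $[y_N,\infty)$.

*Step 2: choosing the knots.* If $y$ is constant, one feature suffices. Otherwise, set $t_1=y_1$. Given $t_j<y_N$, consider the continuous function

$$b\mapsto\int_{t_j}^bG(t)\,dt-\sum_{i:\,t_j<y_i<b}(y_i-t_j)(b-y_i).$$

It is positive just to the right of $t_j$ and tends to $-\infty$. Let $t_{j+1}>t_j$ be its first zero, so that

$$\int_{t_j}^{t_{j+1}}G(t)\,dt=\sum_{i:\,t_j<y_i<t_{j+1}}(y_i-t_j)(t_{j+1}-y_i). \tag{4}$$

The left side is positive, so each cell $(t_j,t_{j+1})$ contains some $y_i$. The process therefore stops, at the first knot $t_r\ge y_N$.

Let $\ell_j=t_{j+1}-t_j$. For $y_i\in[t_j,t_{j+1}]$, set

$$\Phi(i,j)=\frac{t_{j+1}-y_i}{\ell_j},\qquad\Phi(i,j+1)=\frac{y_i-t_j}{\ell_j},$$

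and let the other entries of row $i$ be zero. This is a feature map, and $\Phi\mathbf t=y$ for $\mathbf t=(t_1,\dots,t_r)^T$.

Fix $j<r$. The sum $\sum_{f\le j}\Phi(i,f)$ is the fraction of $t\in[t_j,t_{j+1}]$ for which $y_i\le t$. Hence the left side of (4) equals

$$\ell_j\sum_{f\le j}\sum_i\Phi(i,f)(y_i-v_i).$$

The sum $\sum_{f\le j}\Phi(i,f)(y_i-t_f)$ equals $(y_i-t_j)(t_{j+1}-y_i)/\ell_j$ if $y_i$ is in cell $j$, and is zero otherwise. Hence the right side of (4) equals

$$\ell_j\sum_{f\le j}\sum_i\Phi(i,f)(y_i-t_f).$$

Subtracting gives $\sum_{f\le j}\sum_i\Phi(i,f)(v_i-t_f)=0$. This also holds for $j=r$, because $\sum_i v_i=\sum_i y_i$.

Taking differences in $j$ yields $D^{-1}\Phi^Tv=\mathbf t$, and so $K_\Phi v=y$. The knots are thus averages of entries of $v$, which implies $\sum_j\ell_j\le1$.

*Step 3: counting the cells.* Define

$$\Delta_j=C(t_{j+1})-C(t_j)\ge1,\qquad b_j=\min\{C(t_j),N-C(t_{j+1})\}.$$

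By (3) and (4), $\ell_j\Gamma(b_j)\le\Delta_j\ell_j^2/4$, that is,

$$4\Gamma(b_j)\le\ell_j\Delta_j. \tag{5}$$

Call cell $j$ a left cell if $b_j=C(t_j)$, and a right cell otherwise. Within each class, the intervals $[b_j,b_j+\Delta_j)$ are disjoint subsets of $[0,N)$. Left cells have $b_j\ge1$. There are three cases.

- At most $2p-1$ cells have $b_j<p$. Under the additional assumption on ties, only the last cell does.
- At most $2\log_2(1+N/p)$ cells have $p\le b_j<\Delta_j$, since the endpoints of each such interval have ratio greater than 2.
- In each remaining cell, $\Gamma(i)\le2\Gamma(b_j)$ for all integers $i\in[b_j,b_j+\Delta_j)$. The sum of $\Delta_j/\Gamma(b_j)$ over these cells is therefore at most $4\sigma$. If there are $r'$ of them, (5) and Cauchy–Schwarz give $2r'\le\sum_j\sqrt{\ell_j\Delta_j/\Gamma(b_j)}\le2\sqrt\sigma$.

The number of features is one more than the number of cells. □

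**Lemma 2:** Suppose that the states in the support of each feature share an optimal action. Then $\operatorname{err}(\Phi)\le H\|K_\Phi v-v\|_\infty$.

**Proof:** Let $\mathbf t=D^{-1}\Phi^Tv$. The hypothesis gives $\mathbf t=\max_aD^{-1}\Phi^TT^av$. Comparing with (1), we get $\|\theta-\mathbf t\|_\infty\le\gamma\|u-v\|_\infty$. Therefore

$$\|u-v\|_\infty\le\gamma\|u-v\|_\infty+\|\Phi\mathbf t-v\|_\infty,$$

and $\Phi\mathbf t=K_\Phi v$. □

**Theorem 1:** If $A\le k\le n/64$, every MDP with $n$ states and $A$ actions has a feature map with at most $k$ features and $\operatorname{err}(\Phi)\le40\rho$.

**Proof:** Group the states by the action of a deterministic optimal policy. We give each group its own features, so that Lemma 2 applies.

Dividing $[0,1]$ into $\lfloor q\rfloor\ge q/2$ equal bins in each group gives error at most $\min\{1,2H/q\}$. This proves the theorem if $q\le20\xi$.

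Suppose $q>20\xi$, and note that $\xi\ge\ln64>4$. Apply Lemma 1 to each nonempty group with

$$p=\lfloor q/8\rfloor\ge q/16,\qquad \delta_i=\delta=27\xi/q^2.$$

Since $1/i\le\log_2(1+1/i)$, a group of size $N$ uses at most $2p+2\Lambda+\sqrt{\Lambda/\delta}$ features, where $\Lambda=\log_2(1+N/p)$. This expression is concave in $N$. At the average size $N=n/A$, we have $\Lambda\le\log_2(17n/k)\le3\xi$. The total number of features is therefore at most

$$A\left(\frac q4+6\xi+\frac q3\right)\le Aq=k.$$

The error is at most $\min\{1,27H\xi/q^2\}\le27\rho$. □

## A lower bound for general feature maps

Saturation at second order is familiar for positive linear operators (Korovkin 1960). Here, however, a lower bound on the bias does not suffice. To obtain the factor $H$, we must rule out features whose biases cancel over successive transitions, including features that mix distant states.

We arrange the states in levels whose sizes grow as their values fall. The transition matrix is the resolvent of a path Laplacian. This choice turns (1) into a conservation law on the path.

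### The construction

Take positive integers $\mu_0,\dots,\mu_m$ with partial sums $N_x=\mu_0+\dots+\mu_x$, and assume $\mu_m\ge N_{m-1}$. Give the edge between levels $x$ and $x+1$ the weight $c_{x,x+1}=c_{x+1,x}=mN_x$. Define

$$(Lh)_x=\frac1{\mu_x}\sum_{y:\,|y-x|=1}c_{xy}(h_x-h_y),\qquad \eta=\frac1{3m},\qquad U_x=\frac23-\eta x.$$

Then $(LU)_x=1/3$ for $x<m$, and $(LU)_m=-N_{m-1}/(3\mu_m)\in[-1/3,0]$. Hence $U+\gamma LU$ is nonincreasing, with entries in $[0,1]$. Set

$$Q=\big(I+\gamma(1-\gamma)L\big)^{-1},\qquad \bar R=Q(U+\gamma LU).$$

For large $\lambda$, the matrix $Q_0=I-L/\lambda$ is a birth-and-death chain with holding probabilities at least $1/2$. It is reversible with respect to $\mu$ and preserves nonincreasing vectors. We can write $Q=(1-\alpha)\sum_{j\ge0}\alpha^jQ_0^j$, where $\alpha/(1-\alpha)=\gamma(1-\gamma)\lambda$. So $Q$ is also stochastic, is reversible with respect to $\mu$, and preserves nonincreasing vectors.

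It follows that $\bar R$ is nonincreasing, with entries in $[0,1]$. Direct substitution gives

$$(1-\gamma)\bar R+\gamma QU=U. \tag{6}$$

The MDP has the following states and dynamics.

- For every level $x$ and action $a$, there are $\mu_x$ states of level $x$ and *color* $a$.
- All other states are absorbing, with reward zero. If $A\ge2$, there is at least one such state.
- In a state of level $x$ and color $a$, action $a$ earns $\bar R_x$. It moves to each state of level $y$, of any color, with probability $Q(x,y)/(A\mu_y)$.
- Every other action earns zero and moves to a fixed absorbing state.

By (6), $v=U_x$ on level $x$, and $v=0$ on the absorbing states. By reversibility, the transition matrix of the optimal policy is symmetric.

### Two identities

Fix any feature map $\Phi$. For each feature $f$, let $a(f)$ attain the maximum in (1). Let $\bar u_x$ be the average of $u$ over level $x$, and put

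$$z=Q(\bar u-U),\qquad w=(1-\gamma)\bar R+\gamma Q\bar u=U+\gamma z.$$

Write $w(s)=w_x$ for a state $s$ of level $x$, and $w(s)=\gamma u(s)$ for an absorbing state. Thus $w(s)=(T^au)(s)$ whenever $s$ is absorbing or has color $a$.

**Lemma 3:** We have

$$H(w-\bar u)+Lw=LU-z. \tag{7}$$

Moreover, for every function $\psi:\mathbb R\to\mathbb R$,

$$\sum_s\big(w(s)-u(s)\big)\psi(w(s))=\sum_{s,f}\Phi(s,f)\,E_\psi(s,f), \tag{8}$$

where

$$E_\psi(s,f)=\big(w(s)-\theta_f\big)\big(\psi(w(s))-\psi(\theta_f)\big)+\psi(\theta_f)\big(w(s)-(T^{a(f)}u)(s)\big).$$

**Proof:** The definition of $z$ gives $\bar u-U=z+\gamma(1-\gamma)Lz$. Subtracting $w-U=\gamma z$ yields $H(\bar u-w)=z+L(w-U)$, which is (7).

The left side of (8) equals $\sum_{s,f}\Phi(s,f)(w(s)-\theta_f)\psi(w(s))$. By (1), every feature satisfies

$$\sum_s\Phi(s,f)\big((T^{a(f)}u)(s)-\theta_f\big)=0.$$

Multiply this equation by $\psi(\theta_f)$, sum over $f$, and subtract. □

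The vector $w$ need not be monotone, so we work with its envelope and the gaps of that envelope:

$$\hat w_x=\max_{y\ge x}w_y,\qquad g_x=\hat w_x-\hat w_{x+1}\ge0\quad(0\le x<m).$$

If $g_x>0$, then $\hat w_x=w_x$.

**Theorem 2:** For every $\gamma\in(0,1)$ and all positive integers with $A\le k\le n/64$, there is an MDP with $n$ states and $A$ actions on which every feature map with at most $k$ features satisfies

$$\operatorname{err}(\Phi)\ge10^{-6}\rho.$$

The optimal policy of this MDP has a symmetric transition matrix.

**Proof:** *Step 1: the level sizes.* Let $\kappa=\lceil q\rceil\le2q$ and $m=4\kappa$. Let $N=n$ if $A=1$, and $N=\lfloor(n-1)/A\rfloor$ otherwise. Then $N\ge n/(2A)$, so

$$\frac N{2m}\ge\frac n{32k}\ge\left(\frac nk\right)^{1/6}.$$

Put

$$\beta=\min\left\{1,\frac1m\ln\frac N{2m}\right\}\ge\min\left\{1,\frac{\xi}{24\kappa}\right\}.$$

Take $\mu_0=1$, $\mu_x=\lceil\beta N_{x-1}\rceil$ for $0<x<m$, and $\mu_m=N-N_{m-1}$. From $N_x\le(1+\beta)N_{x-1}+1$ for $0<x<m$, we get $N_{m-1}\le me^{\beta m}\le N/2$. The construction therefore applies, with $n-AN$ absorbing states. Moreover,

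$$\mu_x/N_x\ge\beta/2\qquad(x<m). \tag{9}$$

Let $\varepsilon=\operatorname{err}(\Phi)$. We may assume $\varepsilon\le1/144$, since otherwise there is nothing to prove. We have $\|z\|_\infty\le\varepsilon$, so $|w_x-U_x|\le\varepsilon$. On absorbing states, $w(s)\le\varepsilon$.

If $s$ has a color different from $a(f)$, then

$$w(s)-(T^{a(f)}u)(s)\ge\tfrac13-2\varepsilon\ge\tfrac14. \tag{10}$$

For all other pairs $(s,f)$, this difference is zero. Hence $E_\psi\ge0$ whenever $\psi$ is nonnegative and nondecreasing.

*Step 2: summing over level sets.* We use the level-set technique familiar from Cheeger inequalities (Chung 1997). For $x<m$ and $\tau\in[\hat w_{x+1},\hat w_x)$, define

$$X_\tau=\{y:w_y>\tau\},\qquad J(\tau)=\sum_{y\in X_\tau}\mu_y(w_y-\bar u_y).$$

Apply (8) to the indicator of $(\tau,\infty)$. Since $\tau>\varepsilon$, absorbing states contribute nothing to its left side, which equals $AJ(\tau)$. Thus $J(\tau)\ge0$.

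The largest element of $X_\tau$ is $x$. Sum (7) over $X_\tau$ with weights $\mu$. The right side is at most $(1/3+\varepsilon)N_x$. In the Laplacian term, edges inside $X_\tau$ cancel and edges leaving $X_\tau$ contribute nonnegatively. The edge from $x$ to $x+1$ contributes $mN_x(w_x-w_{x+1})\ge mN_xg_x$.

With $\eta'=(1+3\varepsilon)\eta$, we conclude that

$$0\le\frac{HJ(\tau)}{N_x}\le m(\eta'-g_x). \tag{11}$$

In particular, $g_x\le\eta'$ for every $x$. Since $\sum_xg_x\ge w_0-w_m\ge1/3-2\varepsilon$, we also have

$$\sum_{x<m}(\eta'-g_x)\le3\varepsilon. \tag{12}$$

Now let $\psi$ be the continuous function that vanishes below $\hat w_m$, has slope $1/N_x$ on $[\hat w_{x+1},\hat w_x]$, and is constant above $\hat w_0$. For this $\psi$, the left side of (8) is $A\mathcal E$, where

$$\mathcal E=\int_{\hat w_m}^{\hat w_0} J(\tau)\psi'(\tau)\,d\tau.$$

By (11) and (12),

$$H\mathcal E\le\sum_{x<m}mg_x(\eta'-g_x)\le3\varepsilon m\eta'\le2\varepsilon. \tag{13}$$

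*Step 3: many states have no suitable feature.* By (12), at most $6\varepsilon/\eta\le m/8$ indices have $g_x<\eta/2$. Call a level $x\in\{1,\dots,m-1\}$ *regular* if $g_{x-1}\ge\eta/2$ and $g_x\ge\eta/2$. There are at least $m-1-m/4\ge2\kappa$ regular levels.

For regular $x$, the intervals $I_x=(w_x-\eta/4,w_x+\eta/4)$ are disjoint. Also, $\psi$ has slope at least $1/N_x$ throughout $[w_x-\eta/2,w_x+\eta/2]$.

Call a pair $(x,a)$, with $x$ regular, *unserved* if no feature has both $a(f)=a$ and $\theta_f\in I_x$. Each feature serves at most one pair, so at least $2\kappa A-k\ge\kappa A$ pairs are unserved.

Let $s$ have the level and color of an unserved pair $(x,a)$, and let $f$ be any feature.

- If $\theta_f\notin I_x$, the first term of $E_\psi(s,f)$ is at least $\eta^2/(16N_x)$.
- If $\theta_f\in I_x$, then $a(f)\ne a$ and $\psi(\theta_f)\ge\eta/(4N_x)$. By (10), the second term is at least $\eta/(16N_x)$.

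In both cases, $E_\psi(s,f)\ge\eta^2/(16N_x)$. Each unserved pair accounts for $\mu_x$ states, so (8) and (9) give

$$\mathcal E\ge\kappa\cdot\frac\beta2\cdot\frac{\eta^2}{16}=\frac{\beta}{4608\,\kappa}.$$

Combining this with (13),

$$\varepsilon\ge\frac{H\beta}{9216\,\kappa}\ge\frac1{9216}\min\left\{\frac H{2q},\frac{H\xi}{96q^2}\right\}\ge10^{-6}\rho. \qquad\square$$

The obstruction comes from the averaging in the feature MDP. The span of the features is not at fault, since the two features $v$ and $\mathbf 1-v$ already span the value function exactly.

## Mean-square error

The logarithm in Theorem 2 comes from levels that contain a small fraction of the states. We now show that it disappears for on-policy mean-square error, while the horizon factor remains.

Write $\|h\|_2^2=n^{-1}\sum_sh(s)^2$ and $\operatorname{err}_2(\Phi)=\|u-v\|_2$. We consider one action and a doubly stochastic matrix $P$, so that the uniform weights of the feature MDP are stationary.

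**Theorem 3:** Let $\gamma\in(0,1)$ and $k\ge1$.

1. Every one-action MDP with doubly stochastic transitions has a feature map with at most $k$ features and $\operatorname{err}_2(\Phi)\le\min\{1,128H/k^2\}$.
2. There is a one-action MDP with symmetric transitions and $16k$ states on which every feature map with at most $k$ features has $\operatorname{err}_2(\Phi)\ge10^{-6}\min\{1,H/k^2\}$.

**Proof:** *Part 1.* Equation (1) gives

$$u-v=\gamma K_\Phi P(u-v)+(K_\Phi v-v).$$

Doubly stochastic matrices are nonexpansive in $\|\cdot\|_2$. It therefore suffices to find $\Phi$ with $\|K_\Phi v-v\|_2\le128/k^2$. For $k<128$, dividing $[0,1]$ into $k$ equal bins does this.

For $k\ge128$, sort $v$ and set $p=\lceil n/k^4\rceil$. Let $v'$ be $v$ clipped to $[v_p,v_{n+1-p}]$. At most $2n/k^4$ entries change, so $\|v-v'\|_2\le\sqrt2/k^2$.

Apply Lemma 1 to $v'$, with $\delta_i=\delta(n/i)^{1/4}$ and $\delta=16/k^2$. Its assumption on ties holds, and $\sigma\le4/\delta$. The number of features is at most

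$$2+2\log_2(1+k^4)+k/2\le k.$$

Furthermore, $\|K_\Phi v'-v'\|_2^2\le\frac2n\sum_i\delta_i^2\le4\delta^2$. The matrix $I-K_\Phi$ is symmetric with spectrum in $[0,1]$, so $\|K_\Phi v-v\|_2\le(32+\sqrt2)/k^2$.

*Part 2.* Use the construction with $A=1$, no absorbing states, $m=8k$, $\mu_x=1$ for $x<m$, and $\mu_m=m$. Let $\varepsilon=\operatorname{err}_2(\Phi)$. We may assume $\varepsilon\le1/4608$.

Equip functions on levels with the inner product weighted by $\mu/n$. Then $L$ is self-adjoint. Since $\mu$ is stationary for $Q$, we have $\langle|z|,\mathbf 1\rangle\le\varepsilon$. Equation (8), with $\psi(t)=t$, gives

$$\mathcal V:=\langle w-\bar u,w\rangle=\frac1n\sum_{s,f}\Phi(s,f)\big(w(s)-\theta_f\big)^2.$$

Put $h=w-U=\gamma z$, and take the inner product of (7) with $w$. This yields

$$H\mathcal V+\langle Lh,h\rangle=-\langle z,U+\gamma LU\rangle-\gamma\langle z,z\rangle\le\varepsilon. \tag{14}$$

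Let $d_x=|h_x-h_{x+1}|$, and let $\sum'$ denote a sum over $m/2\le x<m$. Then

$$\langle Lh,h\rangle=\frac12\sum_{x<m}(x+1)d_x^2\ge\frac m4\sum\nolimits' d_x^2.$$

By (14) and Cauchy–Schwarz, $\sum'd_x\le\sqrt{2\varepsilon}\le1/48$.

We have $g_x\le\eta+d_x$ and $\sum'g_x\ge w_{m/2}-w_m\ge1/6-\sum'd_x$. Hence

$$\sum\nolimits'\min\{g_x,\eta\}\ge\frac16-\frac2{48}=\frac{3m\eta}8.$$

This sum has $m/2$ terms, so at least $m/4=2k$ levels have $g_x\ge\eta/2$. Their values $w_x$ are pairwise at least $\eta/2$ apart. At least $k$ of these values are therefore at distance at least $\eta/4$ from every $\theta_f$. Thus

$$\mathcal V\ge\frac k{16k}\cdot\frac{\eta^2}{16}=\frac1{147456\,k^2},$$

and (14) completes the proof. □

## Consequences for bisimulation bounds

Finally, we compare the optimal error with what the bound (2) can certify. Judged by that bound, overlap gains at most a factor of two over partitions.

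**Theorem 4:**

1. In every MDP, for every feature map $\Phi$ with at most $k$ features, there is a partition $\Psi$ with at most $k$ cells and $B(\Psi)\le2B(\Phi)$.
2. In the one-action MDP of Theorem 2, $M^*(s,s')=|v(s)-v(s')|$. With infima taken over feature maps with at most $k$ features,

$$\frac H{24k}\le\inf_\Phi B(\Phi)\le\frac H{3k}.$$

   Moreover, every partition with at most $k$ cells has error at least $1/(24k)$.

**Proof:** *Part 1.* Let $\nu_f$ be column $f$ of $\Phi$, normalized to sum to one. Then

$$(M^*K_\Phi)(s,s)=\sum_f\Phi(s,f)\sum_{s'}\nu_f(s')M^*(s,s').$$

We can therefore assign to each state $s$ a feature whose inner sum is at most $B(\Phi)/H$. By the triangle inequality, states assigned to the same feature are within distance $2B(\Phi)/H$. For a partition $\Psi$, the quantity $B(\Psi)/H$ is at most the largest cell diameter. This proves the claim.

*Part 2.* Let $M(s,s')=|v(s)-v(s')|$, and take states $s,s'$ at levels $x\le y$. Since $Q$ preserves nonincreasing vectors, their successor levels can be coupled in the same order. As $\bar R$ is nonincreasing, (6) gives

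$$F(M)(s,s')\le(1-\gamma)(\bar R_x-\bar R_y)+\gamma\big((QU)_x-(QU)_y\big)=M(s,s').$$

Hence $M^*\le M$, and the reverse inequality always holds. Dividing $[1/3,2/3]$ into $k$ equal bins now gives a partition with $B\le H/(3k)$.

There are $4k+1$ levels. Any partition with at most $k$ cells thus has a cell containing two values that differ by at least $\eta=1/(12k)$, so its error is at least $\eta/2$. Applying the same observation to the partition built in Part 1 gives $2B(\Phi)/H\ge\eta$ for every $\Phi$. □

On these one-action examples, Theorems 1, 2 and 4 have three consequences.

- If $H\le k\le\ln(n/k)$, the bound (2) is tight up to an absolute constant, even after both sides are optimized over the features.
- The best value of the bound is at least $k/(960\ln(n/k))$ times the best error. When $n$ is polynomial in $k$, this gap is nearly linear in $k$.
- Once $k>960H\ln(n/k)$, overlapping features are strictly more accurate than every partition with at most $k$ cells.

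## Conclusion and future work

For $A\le k\le n/64$, we determined the worst-case max-norm error of the best feature MDP, up to constants that we did not try to optimize. The lower bound applies to any method that produces nonnegative features summing to one, whether it uses bisimulation metrics, other reward information, or the exact solution.

The results concern value error under uniform state weights. They do not cover projection onto signed eigenvectors, or the loss of the resulting policy. Our upper bounds also use the optimal value function, so they do not give a faster way to solve an MDP. It remains to find out whether the quadratic rate can be reached by adapting features to a running value estimate, in the spirit of Bertsekas and Castañon (1989).
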